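# Near-Perfect Online Matching for Inner Product Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Song, Tao, Xu, Yin and Zhuo studied online matching in which weights are inner products of feature vectors. They used the vectors to accelerate the $1/2$-competitive greedy algorithm. We show that the vectors also change how good an online matching can be. Take $n$ users and $n$ items in the unit ball, and suppose the best offline matching has average weight at least $1-\delta$. For general weights, even $\delta=0$ permits no ratio above $1-1/e$. For inner products, we prove that the optimal competitive ratio is $1-\delta^{1/2-o(1)}$, uniformly in $n$ and in the dimension $d$. The algorithm is deterministic, and the exponent $1/2$ is optimal even for randomized algorithms in the plane. For every fixed $\gamma>0$ and $\delta>0$, a randomized implementation takes $\widetilde O(dn^\gamma)$ worst-case time per arrival.

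## 1 Introduction

A recommendation system assigns arriving users to a known set of items, and it commonly scores a pair by the inner product of two learned vectors. Hu, Song, Tao, Xu, Yin and Zhuo [HST+22] modeled this as online weighted matching with free disposal. With hashing, they approach the ratio $1/2$ in sublinear time per user, up to an additive error.

The ratio $1/2$ is inherited from the theory of arbitrary weights. In the hard instances of that theory, every user has a perfect item, but the algorithm cannot tell which one to save. Inner products are more rigid. If two users both fit one item almost perfectly, then an item that fits either user also fits the other. A single wrong assignment is therefore cheap to repair. However, repairs displace later users, and the errors can add up over arbitrarily many arrivals. We ask:

> *If the feature vectors admit a nearly perfect matching, how close to perfect can an online algorithm come, regardless of the number of users and the dimension?*

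We determine the exponent of the loss. Our contributions are the following.

- An average offline loss of $\delta$ can be turned into an average online loss of $\delta^{1/2-o(1)}$, either deterministically or in sublinear time per arrival.
- A loss of $\Omega(\sqrt\delta)$ is unavoidable. Greedy gains nothing from the assumption, and its ratio stays at $1/2$ as $\delta\to0$.

**Roadmap.** Section 2 collects the tools we use. Section 3 defines the problem and proves the negative results. Section 4 builds two data structures. Section 5 assembles and analyzes the algorithm. Section 6 concludes.

### 1.1 Our Results

**Definition 1.1** (Informal version of Definition 3.1). There are at most $n$ offline and at most $n$ online points in the unit ball of $\mathbb R^d$. Each online point is assigned on arrival, and each offline point earns the largest inner product assigned to it. The instance is *$\delta$-aligned* if $\mathsf{opt}\ge(1-\delta)n$.

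Alignment is a condition on the average weight only. The arrival order is adversarial.

**Theorem 1.2** (Main result, informal version of Theorem 5.1). *Given a small $\delta>0$, there is a deterministic online algorithm that, on every $\delta$-aligned instance, achieves*
$$\mathsf{alg}\ \ge\ \Big(1-\sqrt\delta\cdot 2^{O(\sqrt{\log(1/\delta)\log\log(1/\delta)})}\Big)\,n .$$
*For every fixed $\gamma\in(0,1)$, a randomized version achieves a bound of the same form with probability $1-1/n$, and takes $\widetilde O(\delta^{-1/2-o(1)}dn^\gamma)$ time for each arrival.*

**Theorem 1.3** (Informal version of Theorem 3.3). *For large $n$, every randomized online algorithm has $\mathbb E[\mathsf{alg}]\le(1-\sqrt\delta/21)n$ on some $\delta$-aligned instance in $\mathbb R^2$.*

### 1.2 Related Work

**Online Weighted Bipartite Matching.** Karp, Vazirani and Vazirani [KVV90] proved the $1-1/e$ barrier on graphs that have a perfect matching. For edge weights with free disposal [FKM+09], the ratio $1/2$ was first beaten in [FHTZ20]. The best ratio we know of is $0.6$, due to Farhadi and Hajiaghayi [FH26]. Charikar, Henzinger and Nguyen [CHN14] studied product weights, which are inner products with $d=1$ and no norm bound. None of these guarantees improves with alignment.

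**Online Metric Matching.** This is the closest line of work. Its goal is to minimize the total distance. When both sides have $n$ points, Cauchy–Schwarz shows that an $\alpha$-competitive algorithm has average loss $O(\alpha\sqrt\delta)$ in our problem.

The optimal deterministic $\alpha$ is $2n-1$ [KP93, KMV94]. Randomization gives $O(\log^2n)$ [BBGN14], against a lower bound of $\Omega(\log n)$ [MNP06]. Even on the line the ratio is $\Theta(\sqrt{\log n})$ [PS21, Line27]. So this reduction says nothing when $\delta$ is fixed and $n$ grows. (For very small $\delta$, the randomized bound $O(\sqrt\delta\log^2n)$ can beat ours by a factor $\delta^{-o(1)}$.) Ratios independent of $n$ are known when capacities are multiplied by a constant, see [AAP23]. We use no extra capacity.

**Augmenting Paths and Data Structures.** Serving an arrival at the far end of a simulated augmenting path is the idea of the Permutation algorithm [KP93, KMV94]. Excluding short augmenting paths goes back to [HK73], and online versions appear in [BLSZ14, BHR18]. Our subroutine for this uses standard distance labels [GT88]. The randomized algorithms for general metrics work scale by scale on a random tree, whose distortion grows with $n$. Our hierarchy of scales uses no partition of the space, and this hierarchy and its analysis are the new part. The use of hashing for fast matching follows [HST+22].

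## 2 Preliminaries

Section 2.1 describes the search primitive. Section 2.2 recalls two standard tools.

**Notations.** We write $\widetilde O(\cdot)$ to hide factors polylogarithmic in $n$ and $1/\epsilon$. Constants may depend on $\gamma$. Two points with equal coordinates are still treated as different elements.

### 2.1 Locality Sensitive Hashing

**Definition 2.1** (Near neighbor oracle). Fix $c\ge1$. The call $\mathrm{Near}(x,S,r)$ returns a point of $S$ within distance $cr$ of $x$, or returns $\bot$. It may return $\bot$ only if no point of $S$ is within distance $r$ of $x$. An *oracle operation* is such a call, an insertion into $S$, or a deletion from $S$.

A linear scan implements the oracle deterministically with $c=1$. The next lemma is standard [IM98, DIIM04]. We prove it in Appendix A because our calls are adaptive.

**Lemma 2.2.** *Fix $\gamma,p\in(0,1)$ and $r>0$, and let $c=2/\gamma$. Let $W$ be a set of at most $2n$ points of $\mathbb R^{d+2}$, chosen independently of the random bits. Oracle operations with radius $r$, $x\in W$ and $S\subseteq W$ can be done in $O(dn^\gamma\log n\log(n/p))$ time each. With probability at least $1-p$, all answers are correct, however the operations are chosen.*

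### 2.2 Other Useful Concepts

Following [NS15, HST+22], map an offline point $u$ to $(u,\sqrt{1-\|u\|_2^2},0)$ and an online point $v$ to $(v,0,\sqrt{1-\|v\|_2^2})$. Write $\operatorname{dist}$ for the Euclidean distance between images. Then
$$\langle u,v\rangle=1-\tfrac12\operatorname{dist}(u,v)^2. \tag{1}$$

We also use Hall's theorem in its defect form. If every set $X$ of left vertices of a bipartite graph has at least $|X|-b$ neighbors, then some matching misses at most $b$ left vertices.

## 3 Online Matching on Aligned Instances

Section 3.1 states the problem. Section 3.2 examines greedy, and Section 3.3 gives a limit for all algorithms.

### 3.1 Our Online Matching Problem

**Definition 3.1.** Let $U$ and $V$ each consist of at most $n$ points in the unit ball of $\mathbb R^d$, and let $w(u,v)=\max\{0,\langle u,v\rangle\}$. An online matching algorithm has three operations.

- **Init**$(U)$ preprocesses the offline points.
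- **Update**$(v)$ receives the next $v\in V$ and irrevocably assigns it to some $u\in U$.
- **Query**$()$ returns $\mathsf{alg}=\sum_{u\in U}\max\{w(u,v): v\text{ is assigned to }u\}$, where an empty maximum is $0$.

Let $\mathsf{opt}$ be the maximum weight of a matching between $U$ and $V$, and let $\Delta=n-\mathsf{opt}$. The instance is $\delta$-aligned if $\Delta\le\delta n$. For randomized algorithms, the input is fixed in advance.

### 3.2 Greedy Stays at 1/2

Greedy assigns each arrival to an offline point of largest marginal gain. The following example adapts the classical adversary for uniform metrics.

**Lemma 3.2.** *For every $\eta\in(0,1/2)$ and every deterministic tie-breaking rule, there is an instance with $\mathsf{opt}\ge n-1$ on which greedy earns $(1/2+\eta)n$.*

*Proof.* Let $e_0,\dots,e_{n+1}$ be orthonormal, put $u_i=\sqrt{1/2+\eta}\,e_0+\sqrt{1/2-\eta}\,e_i$, and take $U=\{u_1,\dots,u_n\}$. The first arrival is $u_{n+1}$. Each of the next $n-1$ arrivals is a copy of the point that greedy used last.

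The gain on that point is $1/2-\eta$. It is $0$ on the other used points and $1/2+\eta$ on the unused ones. So greedy always takes an unused point. Offline, the last $n-1$ arrivals can be matched with weight $1$. ∎

### 3.3 A Square Root Loss Is Necessary

**Theorem 3.3.** *Let $\delta\in(0,1)$ and $n\ge3/\sqrt\delta$. For every randomized online algorithm, there is a $\delta$-aligned instance of $n+n$ unit vectors in $\mathbb R^2$ on which $\mathbb E[\mathsf{alg}]\le(1-\sqrt\delta/21)n$.*

*Proof.* Put $h=\lceil1/\sqrt\delta\rceil$, $\theta=\pi/(2h)$ and $g=\lfloor n/(h+1)\rfloor\ge\sqrt\delta\,n/6$. Place $g$ offline points at each of the angles $0,\theta,\dots,h\theta$, and place the remaining $n-(h+1)g$ at angle $0$.

In the first phase, $n-(h+1)g$ points arrive at angle $0$, and $g$ points arrive at each angle $(i-\frac12)\theta$ for $1\le i\le h$. In the second phase, $g$ points arrive at one angle, which a fair coin chooses from $\{0,\pi/2\}$.

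For either outcome, shift every midpoint by $\theta/2$ away from the chosen end. This gives a perfect matching with all weights at least $\cos(\theta/2)\ge1-\delta$.

After the first phase, at least $g$ offline points have received nothing. If such a point has angle $\phi$, its expected final value is at most $(\cos\phi+\sin\phi)/2\le1/\sqrt2$. Hence $\mathbb E[\mathsf{alg}]\le n-(1-1/\sqrt2)g$, and the claim holds for one of the two outcomes. ∎

## 4 Dynamic Data Structures

Section 4.1 gives a structure that groups nearby points. Section 4.2 gives one that maintains a matching with no short augmenting path. Both access the points only through the oracle.

### 4.1 The Sieve

The structure $\mathrm{Sieve}(N,r)$ keeps a *pool*, which is initially empty. To add a point $x$, call $\mathrm{Near}(x,\text{pool},r)$ up to $N-1$ times, removing each returned point from the pool. If $N-1$ points are found, they and $x$ form a *group* with *leader* $x$. Otherwise, return them to the pool and put $x$ there too.

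**Lemma 4.1.** *Adding a point takes $O(N)$ oracle operations. Groups are disjoint, have size $N$, and lie within $cr$ of their leaders. Every subset of the pool with diameter at most $r$ has fewer than $N$ points.*

*Proof.* Only the last claim needs an argument. If there were $N$ such points, the last one added would have succeeded in all $N-1$ calls and become a leader. ∎

### 4.2 The Matcher

The structure $\mathrm{Matcher}(S,r,H)$ starts with a set $S$ of *slots*. It also uses a global parameter $\epsilon\in(0,1/2]$. It supports inserting a *client* and deleting a slot. Each client either *holds* its own slot or has been *dropped* forever. A slot with no holder is *spare*.

Each slot $a$ has a label $h(a)\in\{0,\dots,H\}$, initially $0$. Let $S_g$ be the set of undeleted slots with label $g$.

> **Seek**$(x,i)$
> 1. Call $\mathrm{Near}(x,S_g,r)$ for $g=0,\dots,i-1$, stopping at the first call that returns a slot $a$. If none does, fail.
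> 2. If $g=0$, move $x$ to $a$, set $h(a)=1$ and return $a$.
> 3. Otherwise call **Seek**$(y,g)$, where $y$ holds $a$. If it returns a slot $f$, move $x$ to $a$ and return $f$. If it fails, increment $h(a)$ and go to line 1.

**Insert**$(x)$ runs **Seek**$(x,H)$ and reports the returned slot. If the search fails, it drops $x$ and reports $x$. It does the same, stopping the search, as soon as $\lceil H/\epsilon\rceil$ increments have been made in line 3 during this operation. In that case we call $x$ *aborted*.

**Delete**$(a)$ removes $a$. If $a$ was spare, it reports $a$. Otherwise it runs **Insert** on the former holder and passes on the report.

**Lemma 4.2.** *The matcher has the following properties.*

1. *A client is within $cr$ of the slot it holds. No slot ever becomes spare again.*
2. *Each operation either removes one slot from the spare set or drops one client, but not both, and it reports that object. The object is within $2Hcr$ of the argument of the operation.*
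3. *Between operations, let $x_1$ be dropped but not aborted. Suppose $x_1,a_1,\dots,x_q,a_q$ satisfy $\operatorname{dist}(x_i,a_i)\le r$ for all $i$, each $x_{i+1}$ holds $a_i$, and $a_q$ is spare. Then $q>H$.*
4. *At most $\epsilon|S|$ clients are aborted. Each operation takes $O(H^2/\epsilon)$ oracle operations.*

*Proof.* Labels never decrease, and label $0$ means spare. The slots selected along the recursion stack have strictly decreasing labels, so there are at most $H$ of them. No client moves until a spare slot is found, and then the clients on the stack shift along one alternating path. This gives parts 1 and 2.

For part 3, we claim that if $x$ holds $a$, then all slots within $r$ of $x$ have label at least $h(a)-1$. This holds when $x$ moves to $a$, by the order of the calls in line 1. It survives an increment of $h(a)$ from $g$ to $g+1$, because the holder's search below $g$ has just failed. Since **Seek**$(x_1,H)$ failed, we have $h(a_1)=H$. Therefore $0=h(a_q)\ge H-(q-1)$.

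There are at most $H|S|$ increments in total, which bounds the number of aborts. One operation executes line 1 at most $O(H/\epsilon)$ times, since every failed recursive call is followed by an increment. This gives part 4. ∎

## 5 Combination

Section 5.1 describes the algorithm. Section 5.2 bounds its running time and the loss on the edges it selects. Section 5.3 bounds the number of rejected arrivals. Together they prove the following theorem.

**Theorem 5.1.** *Fix $c\ge1$. There is a function $\beta(\epsilon)=2^{O(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)})}$, as $\epsilon\to0$, such that for every $\epsilon\in(0,1/2]$ a deterministic data structure with access to the oracle supports the following operations.*

- ***Init** takes $O(\beta n/\epsilon)$ oracle operations.*
- ***Update** takes $O(\beta/\epsilon)$ oracle operations in the worst case.*
- ***Query** takes $O(1)$ time. On every instance it returns*
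$$\mathsf{alg}\ \ge\ n-\beta\cdot(\epsilon n+\Delta/\epsilon).$$

Theorem 1.2 follows by setting $\epsilon=\sqrt\delta$. The deterministic version uses linear scans. The fast version applies Lemma 2.2 with $W=U\cup V$ and $p=1/(4Ln)$ to each of the at most $4L$ radii defined below.

### 5.1 The Algorithm

Consider first a single matcher that assigns each arrival to the slot it reports. Its average loss is $O(\delta/r^2+1/H+H^2r^2)$, apart from aborts, and optimizing gives only $\delta^{1/4}$. We want long moves to be possible but rare.

We therefore stack matchers of increasing radius $\ell$, and give the matcher of radius $\ell$ only about $\epsilon n/\ell^2$ slots. Each scale then contributes about $\epsilon n$ to the total squared distance. The work lies in showing that so few slots suffice.

**Parameters.** Set
$$t=\lceil\log_2(1/\epsilon)\rceil,\qquad \Gamma=2100c^4t^2,\qquad L=\Big\lceil\sqrt{\ln(1/\epsilon)/\ln\Gamma}\Big\rceil,\qquad k=3\lceil\epsilon^{-1/L}\rceil,$$
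and let $\beta=63k^4(3\Gamma)^{2L+2}$. Both $k/6$ and $\Gamma^{L-1}$ are at most $\exp\sqrt{\ln(1/\epsilon)\ln\Gamma}$, so $\beta$ has the stated size. For $j\ge0$ put
$$\ell_j=2k\epsilon(\Gamma k)^j,\quad \lambda_j=6ck\ell_j,\quad s_j=7ct\lambda_j,\quad \mu_j=\epsilon(k/3)^j,\quad N_j=\Big\lfloor\frac{\mu_j^2}{6\epsilon}\Big\rfloor .$$
These satisfy
$$\ell_{j+1}=50c^2t\,s_j,\qquad \ell_j/2^{j+1}\ge k\mu_j,\qquad 1\le\mu_L\le2^L. \tag{2}$$
Call a level $j<L$ *thinning* if $N_{j+1}\ge1$.

Level $j$ has a set $A_j$ of slots, which shrinks over time. Each slot $a$ is given an offline point $\pi(a)$ during **Init**, and $\pi(a)$ never changes.

> **Init**$(U)$. Set $A_0=U$ and $\pi(u)=u$. For $j=0,\dots,L-1$:
> 1. Create $G_j=\mathrm{Sieve}(k,2\lambda_j)$ and $R_j=\mathrm{Matcher}(A_j,\ell_j,k)$.
> 2. If level $j$ is not thinning, let $A_{j+1}$ denote the current set of spare slots of $R_j$, with the same $\pi$.
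> 3. If level $j$ is thinning, add all of $U$ to a fresh $\mathrm{Sieve}(N_{j+1},8s_j)$ and place a *token* at each leader. Create $T_j=\mathrm{Matcher}(A_j,12cs_j,t)$ and insert all tokens as clients. Let $A_{j+1}$ denote the current set of tokens that hold a slot. After these insertions, set $\pi(z)=\pi(a)$ for each token $z$ that holds a slot $a$.

An update passes one object $x$ up the levels. This object is either an online point to be inserted or a slot to be deleted.

> **Update**$(v)$. Set $x\gets v$. For $j=0,\dots,L-1$:
> 1. If $x$ is a slot, set $x\gets R_j.\mathrm{Delete}(x)$. Otherwise add $x$ to $G_j$ and, unless it becomes a leader, set $x\gets R_j.\mathrm{Insert}(x)$.
> 2. If $x$ is now a slot and level $j$ is thinning, set $x\gets T_j.\mathrm{Delete}(x)$. If $T_j$ reported one of its slots, assign $v$ to $\pi(x)$ and stop. Otherwise it reported a token, which is a slot of level $j+1$.
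>
> After the loop, if $x$ is a slot, assign $v$ to $\pi(x)$. Otherwise *reject* $v$, that is, assign it arbitrarily.

We maintain the exact value of the assignment with one inner product per update, and **Query** returns it. All moves inside the matchers are simulated, so no real assignment is ever changed.

By Lemma 4.2(2), between updates the slots of $R_j$ are exactly $A_j$, and the slots of $T_j$ are exactly the spare slots of $R_j$.

### 5.2 Running Time and Accepted Arrivals

**Lemma 5.2.** ***Init** and **Update** meet the bounds of Theorem 5.1.*

*Proof.* By (2), $N_j\le4^L/\epsilon$ for $j\le L$. By Lemmas 4.1 and 4.2, **Init** takes $O(Ln(4^L+t^2)/\epsilon)$ oracle operations, and **Update** takes $O(L(k^2+t^2)/\epsilon)$. ∎

**Lemma 5.3.** *The arrivals that are not rejected go to distinct offline points. The sum of $1-w$ over these assignments is at most $48k^4(3\Gamma)^{2L+2}\epsilon n$.*

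*Proof.* Call the spare slots of $T_j$ the *terminals* of level $j$, and call the members of $A_L$ the terminals of level $L$. During **Init**, each slot of level $j<L$ either is a terminal or passes its value of $\pi$ to exactly one slot of level $j+1$. So $\pi$ is injective on terminals. The set of terminals only shrinks, and an accepted arrival goes to $\pi(x)$ for the terminal $x$ that it removes. This proves the first claim.

At level $i$, the object $x$ moves by at most $2kc\ell_i+24c^2ts_i\le\ell_{i+1}/2$, by Lemma 4.2(2). A slot $a$ of level $j$ has
$$\operatorname{dist}(a,\pi(a))\le\sum_{i<j}12c^2s_i\le\sum_{i<j}\ell_{i+1}/2 .$$
So an arrival that removes a terminal of level $j$ is assigned within distance $\sum_{i\le j}\ell_{i+1}\le2\ell_{j+1}$. By (1), it loses at most $2\ell_{j+1}^2$.

Level $j$ starts with at most $n/\max\{1,N_j\}\le12\epsilon n/\mu_j^2$ slots. Also $\ell_{j+1}/\mu_j\le k^2(3\Gamma)^{j+1}$. The total loss is therefore at most $\sum_{j=0}^L24\epsilon n\,k^4(3\Gamma)^{2j+2}$, which gives the second claim. ∎

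### 5.3 Rejected Arrivals

Everything in this section refers to the state after the last arrival. Let $V_j$ be the set of online points that have reached level $j$, so $V_0=V$. The set $V_{j+1}$ consists of the leaders of $G_j$ and the clients dropped by $R_j$. These are exactly the points of $V_j$ that hold no slot of $R_j$. The number of rejections is $|V_L|$.

Fix an optimal matching $M^*$ whose edges all have positive weight. Give $e=(u,v)\in M^*$ the *mass* $m(e)=\epsilon+\operatorname{dist}(u,v)$, and put $E=\epsilon n+\Delta/\epsilon$. By (1),
$$\Delta=n-|M^*|+\tfrac12\sum_{(u,v)\in M^*}\operatorname{dist}(u,v)^2 .$$
Since $m(e)\ge\epsilon$, it follows that
$$\sum_e m(e)^2\le4\epsilon E,\qquad \sum_e m(e)\le4E. \tag{3}$$
For a set of points $X$, let $m(X,r)$ be the total mass of the edges of $M^*$ that have an endpoint within $r$ of $X$.

We will carry $M^*$ up the levels as a family of walks.

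**Definition 5.4.** A *walk* is a sequence of points in which some steps are *marked*. Every marked step must be an edge of $M^*$. For a walk $Q$, let $\operatorname{len}(Q)$ be its length and $m(Q)$ the mass of its marked steps. A walk is *$(s,\sigma)$-regular* if every contiguous subwalk $Q$ satisfies
$$\operatorname{len}(Q)\le s+\sigma\, m(Q).$$
A *linkage* from $X$ to $Y$ is a family of walks, called *links*, with distinct first points in $X$ and distinct last points in $Y$, in which no edge is marked twice. The first points are called *linked*.

**Lemma 5.5.** *Suppose the ends of an $(s,\sigma)$-regular walk are more than $2s$ apart, and let $p$ be either end. Then the marked steps with an endpoint within $2s$ of $p$ have total mass at least $s/\sigma$.*

*Proof.* Take the minimal subwalk that has $p$ as an end and has length more than $2s$. Each of its steps has an endpoint within $2s$ of $p$. Regularity bounds its mass from below. ∎

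**Lemma 5.6** (Main lemma). *For $0\le j\le L$ there is a linkage $P_j$ from $V_j$ to $A_j$ such that:*

- **(a)** *every link is $(\ell_j/2,\,2^j)$-regular;*
- **(b)** *$m(X,\ell_j)\ge\mu_j|X|$ for every set $X$ of linked points;*
- **(c)** *at most $b_j=(15\cdot3^j-14)E$ points of $V_j$ are unlinked.*

*Proof.* For $j=0$, take the edges of $M^*$ as marked one-step walks. Properties (a) and (b) are immediate, and $|V|-|M^*|\le\Delta\le E$.

Now assume $P_j$ is given, with $j<L$. Write $\ell,\lambda,s$ for $\ell_j,\lambda_j,s_j$, and put $\sigma=2^j$.

**Step 1: joining links into chains.** Start at a linked point $x\in V_{j+1}$ and follow its link to a slot. If that slot is held in $R_j$, take an unmarked step to its holder. This step has length at most $c\ell$, and we call it a *connector*. Then follow the holder's link, and continue in the same way.

Every point and slot has at most one predecessor in this process, and $x$ has none. So the resulting *chains* are finite and use disjoint sets of links. A chain ends either at a spare slot of $R_j$ or at an unlinked holder. In the first case we call the chain *complete* and call $x$ a *head*.

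A point of $V_{j+1}$ that is not a head is either unlinked, or has a chain ending at an unlinked point outside $V_{j+1}$. Hence at most $b_j$ points of $V_{j+1}$ are not heads.

**Step 2: most heads have much mass nearby.** Call a head *good* unless it was aborted in $R_j$ or leads a group of $G_j$ that contains an unlinked point. All but $2b_j+\epsilon n$ points of $V_{j+1}$ are good heads. We claim that
$$m(X,s)\ge\mu_{j+1}|X|\quad\text{for every set $X$ of good heads.} \tag{4}$$

Call a link *short* if its ends are within $\ell$ of each other, and *long* otherwise. By Lemma 4.2(3), every good head $x$ has one of the following types.

1. It is a leader. Its group consists of $k$ linked points within $2c\lambda$ of $x$.
2. It was dropped, and its chain begins with $k$ short links. Their first points are within $k(1+c)\ell\le\lambda$ of $x$.
3. It was dropped, and a long link occurs among the first $k$ links of its chain. The first long link starts within $\lambda$ of $x$.

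Some type contains at least $|X|/3$ points of $X$. If it is type 1 or type 2, we obtain at least $k|X|/3$ distinct linked points within $2c\lambda$ of $X$, and we apply (b) to them. If it is type 3, Lemma 5.5 and (2) give mass at least $\ell/2^{j+1}\ge k\mu_j$ within $\ell$ of the start of each long link, and these links mark disjoint sets of edges. In every case,
$$m(X,2c\lambda+\ell)\ge k\mu_j|X|/3=\mu_{j+1}|X|.$$
Since $2c\lambda+\ell\le s$, this proves (4).

**Step 3: cutting the chains.** A chain may have too many connectors to be regular. We repair this by exchanging parts of chains at the leaders of $G_j$.

Split each complete chain into consecutive *blocks* of $3k$ links, attaching each connector to the link before it. The last block has between $1$ and $3k$ links. By (a), every subwalk $Q$ of a block satisfies
$$\operatorname{len}(Q)\le3k(\ell/2+c\ell)+\sigma m(Q)\le\lambda+\sigma m(Q). \tag{5}$$
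Call a block $B$ other than the last *heavy* if $\sigma m(B)>\lambda$, and *light* otherwise. By (5), a heavy block has length at most $2\sigma m(B)$, and a light block has length at most $2\lambda$.

The first points of the $3k$ links of a light block were all added to $G_j$, and they form a set of diameter at most $2\lambda$. By Lemma 4.1, more than $2k$ of them belong to groups. So any $q$ light blocks meet at least $2q$ groups. By Hall's theorem, we can give each light block two groups that it meets, with no group given twice. Their leaders are within $2\lambda+2c\lambda\le4c\lambda$ of the end of the block. Let each light block *pick* one of its two leaders, uniformly and independently.

Cut the complete chains after every light block. Each resulting *piece* consists of zero or more heavy blocks followed by one light or last block. We reconnect the pieces as follows.

- If a piece ends with a light block that picked a head $z$, its *successor* is the first piece of the chain of $z$.
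- The *initial piece* of a head $x$ is the piece after the block that picked $x$. If no block picked $x$, it is the first piece of the chain of $x$.

The *route* of a head $x$ starts at $x$, runs through its initial piece, and then follows successors. The gaps are bridged by unmarked jumps, each of length at most $4c\lambda$.

Distinct heads have distinct initial pieces. No initial piece is a successor, and no piece is the successor of two pieces. Hence routes are finite and use disjoint sets of pieces. A route ends either at a spare slot of $R_j$ or at a block that picked a leader that is not a head. By Step 1, at most $b_j$ routes end in the second way.

Next we count routes with more than $t$ pieces. Before the picks are made, each piece has at most one possible predecessor. So a given piece can be the $(t+1)$-st piece of a route only if $t$ specified distinct blocks make specified picks. This has probability at most $2^{-t}\le\epsilon$. There are at most $n$ pieces, so we can fix the picks so that at most $\epsilon n$ routes have more than $t$ pieces.

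Let $P'$ consist of the routes that start at a good head, end at a spare slot, and have at most $t$ pieces. It is a linkage, and it leaves at most $3b_j+2\epsilon n$ points of $V_{j+1}$ unlinked.

A subwalk $Q$ of such a route consists of at most $t$ jumps, some whole heavy blocks, and at most $t+2$ other subwalks of blocks. By (5),
$$\operatorname{len}(Q)\le4ct\lambda+(t+2)\lambda+2\sigma m(Q)\le s+2^{j+1}m(Q).$$
Thus the links of $P'$ are $(s,2^{j+1})$-regular. If level $j$ is not thinning, the spare slots of $R_j$ form $A_{j+1}$. In that case $P_{j+1}=P'$ has all three properties, with (b) given by (4).

From now on level $j$ is thinning. Write $\mu=\mu_{j+1}$, $N=N_{j+1}\ge1$ and $r=12cs$.

**Step 4: most links end near two private tokens.** Let $Y$ be any set of last points of links of $P'$. We first show that
$$m(Y,3s)\ge\mu|Y|/2. \tag{6}$$
If at least half of these links have their ends within $2s$ of each other, apply (4) to their first points. Otherwise apply Lemma 5.5 to the remaining links, each of which contributes at least $s/2^{j+1}\ge\mu$ by (2).

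Put $\theta=\epsilon/\mu$. Since $N\ge1$, we have $\theta\le\mu\le s$. By (3), the edges of mass more than $\theta$ have total mass at most $4\epsilon E/\theta=4E\mu$. Every other edge counted in (6) has its offline endpoint within $4s$ of $Y$. So, when $|Y|\ge8E$, the number of offline points within $4s$ of $Y$ is at least
$$\frac{\mu|Y|/2-4E\mu}{\theta}=\frac{\mu^2}{2\epsilon}\,(|Y|-8E)\ \ge\ 3N(|Y|-8E).$$

By Lemma 4.1, at most $N|Y|$ of these points remained in the pool of the sieve that created the tokens. The others meet at least $2|Y|-24E$ groups. The tokens of these groups lie within $4s+8cs\le r$ of $Y$. Hence at least $2|Y|-24E$ tokens lie within $r$ of $Y$. This also holds trivially when $|Y|<8E$.

Apply the defect form of Hall's theorem to two copies of each last point. After discarding at most $24E$ links, we obtain a set $Y^*$ of last points such that each has two *private* tokens within distance $r$. No token is private to two points of $Y^*$.

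**Step 5: extending the links to $A_{j+1}$.** Every $a\in Y^*$ is a slot of $T_j$. If a token holds $a$, extend the link of $a$ to that token by an unmarked step, of length at most $cr$.

If $a$ is spare in $T_j$, grow a tree from $a$ in breadth-first order. At a slot of $Y^*$ of depth less than $t$, examine its two private tokens. If either was aborted, give up on $a$. Otherwise both hold slots, by Lemma 4.2(3) applied to the path back to $a$, which contains at most $t$ slots. These two slots are the children.

As soon as a child outside $Y^*$ appears, stop, and extend the link of $a$ to the holder of that child by an unmarked step. This step has length at most $t(1+c)r\le24c^2ts$.

A slot has at most one possible parent, namely the slot to which its holder is private. A spare slot has none. So these explorations are indeed trees, and trees with different roots are disjoint. This has three consequences.

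- We give up at most $\epsilon n$ times, by Lemma 4.2(4).
- A tree that neither gives up nor finds a child outside $Y^*$ contains more than $2^t$ slots. There are at most $2^{-t}n\le\epsilon n$ such trees.
- The tokens used in the extensions hold distinct slots, so they are distinct members of $A_{j+1}$.

Let $P_{j+1}$ consist of the extended links. Since $s+24c^2ts\le\ell_{j+1}/2$ by (2), property (a) holds. Property (b) follows from (4). Finally, the number of unlinked points is at most
$$3b_j+2\epsilon n+24E+2\epsilon n\le3b_j+28E=b_{j+1}.\qquad∎$$

*Proof of Theorem 5.1.* The time bounds are Lemma 5.2. By Lemma 5.6(b), (2) and (3), at most $4E$ points of $V_L$ are linked. Hence $|V_L|\le b_L+4E$. Also $n-|V|\le\Delta\le E$. So at least $n-15\cdot3^LE$ arrivals are accepted. Rejected arrivals cannot lower the value, and Lemma 5.3 gives
$$\mathsf{alg}\ge n-15\cdot3^LE-48k^4(3\Gamma)^{2L+2}\epsilon n\ \ge\ n-\beta E.\qquad∎$$

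**Remark 5.7.** Apart from hashing, the proof uses only (1) and the triangle inequality. So the deterministic guarantee holds for $w=\max\{0,1-\operatorname{dist}^2/2\}$ in every metric space. In particular, it holds for every nonnegative positive semidefinite kernel with unit diagonal, such as the Gaussian kernel. If rejected arrivals may stay unassigned, the algorithm does not need free disposal, while Theorem 3.3 allows it.

## 6 Conclusion

For inner product weights, a nearly perfect offline matching guarantees a nearly perfect online matching. The average loss grows from $\delta$ to $\delta^{1/2-o(1)}$, the exponent is optimal, and sublinear time per arrival suffices.

The result is asymptotic, and its constants are large. We do not know whether the factor $\delta^{-o(1)}$ can be removed. It is also open whether the same rate is possible without an upper bound on $\delta$ in advance, or with the loss measured per user when items far outnumber users.

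## Appendix A. Missing Proof for the Oracle

*Proof of Lemma 2.2.* We use the following consequence of [DIIM04]. For $c=2/\gamma$, there are constants $0<p_2<p_1<1$ with $p_1\ge p_2^\gamma$, and a random hash function computable in $O(d)$ time, with two properties. Points within distance $r$ collide with probability at least $p_1$. Points more than $cr$ apart, which we call *far*, collide with probability at most $p_2$.

Let $\kappa$ be the least integer with $p_2^\kappa\le1/(2n)$. A *table* concatenates $\kappa$ independent hash functions. A *bank* consists of $J=\lceil2/p_1^\kappa\rceil=O(n^\gamma)$ independent tables. We use $\lceil\log_2(4n^2/p)\rceil$ independent banks.

Each set $S$ is stored in its own copy of the buckets. A query scans the buckets of $x$ and returns the first point that is not far from $x$. It abandons a bank after seeing $4J+1$ far points there. This gives the stated time.

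Fix $x,y\in W$ within distance $r$. Call a bank *good* for $(x,y)$ if $x$ and $y$ collide in one of its tables, and $x$ has at most $4J$ collisions in it with far points of $W$. The first condition fails with probability at most $e^{-2}$. By Markov's inequality, the second fails with probability at most $1/4$. So each bank is good with probability at least $1/2$.

By a union bound, with probability at least $1-p$ every such pair has a good bank. This event depends only on $W$ and the hash functions. When it holds, every query is answered correctly for every $S\subseteq W$. ∎
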